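\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\sg}{\Sigma}

\title{A short proof of the posterior convergence rate for sparse covariance matrices under the screened beta-mixture prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Lee, Jo, Lee and Lee that the screened beta-mixture posterior for a sparse covariance matrix converges at the rate $\{(p+s_0)\log p/n\}^{1/2}$ in the Frobenius norm. The proof rests on the moment generating function of a Gaussian quadratic form and on a midpoint inequality for the likelihood. It needs no general contraction theorem, entropy bound or Kullback--Leibler calculation. It also avoids the normalizing constant of the prior and the density of the sample correlation. The resulting bound holds simultaneously for all supports containing the true one, so it applies to every sure screening rule, even one computed from the same data as the likelihood.
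\end{abstract}

\section{Introduction}\label{sec:intro}

Let the rows of $\bfX_n=(X_1,\ldots,X_n)^T$ follow the model
\begin{equation}\label{model}
X_i\mid\sg\ \stackrel{iid}{\sim}\ N_p(0,\sg),\qquad i=1,\ldots,n,
\end{equation}
where $\sg$ is positive definite and $p=p_n\to\infty$. The true covariance matrix $\sg_0$ is taken to have at most $s_0$ nonzero entries above the diagonal. Our concern is convergence in the Frobenius norm at the rate
\[
\epsilon_n=\sqrt{(p+s_0)\log p/n}.
\]

Among frequentist results, \citet{lam2009} obtained this rate for penalized likelihood estimators. \citet{bickel2008} and \citet{rothman2009} analyzed thresholding estimators by controlling the largest entrywise error of the sample covariance matrix.

Among Bayesian results, \citet{banerjee2015} obtained the same rate for sparse precision matrices, and \citet{lee2021} obtained it for covariance matrices under the beta-mixture prior. To speed up computation, \citet{lee2022} set the entries with small sample correlations to zero before applying that prior. Their main result, Theorem 4.3, states that this screened beta-mixture (SBM) prior retains the rate $\epsilon_n$. All three papers verify the conditions of the general theorem of \citet{ghosal2000}. For the SBM prior, this takes a long chain of estimates, several of them imported from \citet{lee2021}. We know of no other proof.

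In this paper, we prove that theorem directly. The main observation is that a screened entry can be restored by adding an independent draw from its prior. The draw is symmetric and usually tiny, so its first-order effect on the log-likelihood cancels and its second-order effect is small. Hence the numerator of the posterior can be bounded using the prior with no screening, and the denominator using the prior on the true support. Neither of these depends on the data, and each of the two integrals is estimated in a few lines.

Several ingredients come from earlier work. Bounding the numerator by a test and the denominator by prior mass is the scheme of \citet{schwartz1965}, and we discard a set of exponentially small prior mass as in \citet{ghosal2000}. \citet{gine2011} built tests from concentration inequalities instead of entropy bounds, and \citet{pati2014} did so for covariance matrices. \citet{castillo2015} used symmetry to cancel the linear term when bounding a marginal likelihood from below in regression. The closest precedent for our comparison of priors is in \citet{petrone2014} and \citet{donnet2018}, who treat data-dependent priors by transporting one prior onto another. The general theorem of \citet{donnet2018} involves a covering of the hyperparameter set, whereas our comparison handles all supports at once.

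Section \ref{sec:prior} recalls the SBM prior. Section \ref{sec:theory} states the results and compares the two proofs, and Section \ref{sec:disc} discusses their scope. Complete proofs are in the appendices. Statement numbers from \citet{lee2021} and \citet{lee2022}, and our comments on their proofs, refer to the arXiv versions.

\section{Screened Beta-Mixture Prior}\label{sec:prior}

\subsection{Screening procedure}

Write $W=(w_{jk})=n^{-1}\bfX_n^T\bfX_n$ and $\hat\rho_{jk}=w_{jk}/\sqrt{w_{jj}w_{kk}}$, and let $\bar S=\{(j,k):1\le j<k\le p\}$. Screening at a threshold $r>0$ retains the pairs in
\[
\hat S_r=\{(j,k)\in\bar S:|\hat\rho_{jk}|>r\}.
\]

\subsection{Prior for the covariance matrix}

Let $h$ be the density of the variable $\xi$ defined by
\begin{equation}\label{horseshoe}
\xi\mid\psi\sim N\Big(0,\frac{\psi}{1-\psi}\,\tau_1^2\Big),\qquad \psi\sim{\rm Beta}(1/2,1/2).
\end{equation}
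This is the horseshoe density of \citet{carvalho2010} with scale $\tau_1$. For $G\subseteq\bar S$, draw a symmetric matrix $\sg=(\sigma_{jk})$ with independent entries on and above the diagonal as follows. The entries in $G$ have density $h$, those in $\bar S\setminus G$ are zero, and the diagonal entries are exponential with rate $\lambda/2$. Fix a constant $0<\epsilon<1$, and let $\pi_G$ be the law of this matrix conditioned to lie in
\[
\U(\epsilon)=\{\sg=\sg^T:\ \epsilon<\lambda_{\min}(\sg)\le\lambda_{\max}(\sg)<\epsilon^{-1}\}.
\]
The SBM prior is $\pi_r=\pi_{\hat S_r}$. In the notation of \citet{lee2022}, we have set $a=b=1/2$, $c=1$ and $d=\lambda/2$, as their theorem does.

\section{Theoretical Results}\label{sec:theory}

Let $S_0\subseteq\bar S$ be the off-diagonal support of $\sg_0$, and let $\rho_{0,jk}$ be the true correlations. We write $\PP_\sg$ and $\E_\sg$ for probability and expectation under \eqref{model}, and $\PP_0$ and $\E_0$ when $\sg=\sg_0$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. We keep the condition labels of \citet{lee2022}, whose condition (A2) plays no part in the rate theorem.

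\subsection{Screening property}

The first condition separates the nonzero correlations from the threshold.

\begin{enumerate}
\item[\bf (A1)] For a constant $\delta>0$ and all $(j,k)\in S_0$,
\[
|\rho_{0,jk}|-r\ \ge\ (2+\delta)\sqrt{(1+\rho_{0,jk}^2)\log(n\vee p)/n}.
\]
\end{enumerate}

\begin{theorem}[Sure screening]\label{thm:screen}
If $|\rho_{0,jk}|>r>0$, then
\[
\PP_0(|\hat\rho_{jk}|\le r)\le\exp\{-n(|\rho_{0,jk}|-r)^2/2\}.
\]
Consequently, (A1) implies $\PP_0(S_0\not\subseteq\hat S_r)\le(n\vee p)^{-2\delta}$.
\end{theorem}

Theorem 4.1 of \citet{lee2022} reaches the same limiting conclusion for $r\le1/2$. Its finite-sample bound has an additional prefactor, which we do not reproduce because the rate theorem does not use it.

\subsection{Posterior convergence rate}

The other two conditions concern the true matrix and the hyperparameters.

\begin{enumerate}
\item[\bf (A3)] For constants $\epsilon_0,\beta\in(0,1)$, we have $\sg_0\in\U(\epsilon_0)$, $|S_0|\le s_0$, $p\asymp n^\beta$ and $\epsilon_n\to0$.
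\item[\bf (A4)] We have $0<\lambda=O(1)$ and $(p^2\sqrt n)^{-1}\lesssim\tau_1\lesssim\sqrt{s_0\log p}\,(p^2\sqrt n)^{-1}$. The constant $\epsilon$ is such that $\sg_0\in\U(\epsilon)$, which is automatic if $\epsilon\le\epsilon_0$.
\end{enumerate}

The requirement on $\epsilon$ is printed in \citet{lee2022} as $\epsilon\le\max(1/3,\epsilon_0)$. This must be a misprint for the minimum, which is what the corresponding condition of \citet{lee2021} gives. Indeed, the maximum would allow $\epsilon_0=1/10$, $\epsilon=1/3$ and $\sg_0=I_p/5$, in which case $\|\sg-\sg_0\|_F\ge2\sqrt p/15$ throughout $\U(\epsilon)$. Our (A4) contains the whole intended range, including $\epsilon=\epsilon_0$, and does not need $\epsilon\le1/3$.

\begin{theorem}[Posterior convergence rate]\label{thm:rate}
Suppose that (A3) and (A4) hold in model \eqref{model}. There is a constant $M>0$ such that, for all large $n$,
\begin{equation}\label{uniform}
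\E_0\Big[\max_{S_0\subseteq G\subseteq\bar S}\pi_G\big\{\|\sg-\sg_0\|_F^2\ge M\epsilon_n^2\mid\bfX_n\big\}\Big]\le\frac3p.
\end{equation}
If (A1) also holds, then
\begin{equation}\label{main}
\E_0\,\pi_r\Big\{\|\sg-\sg_0\|_F^2\ge M\frac{(p+s_0)\log p}{n}\ \Big|\ \bfX_n\Big\}\le\frac3p+(n\vee p)^{-2\delta}\longrightarrow0.
\end{equation}
\end{theorem}

By Markov's inequality, \eqref{main} gives convergence in $\PP_0$-probability. This is Theorem 4.3 of \citet{lee2022}, without its restriction $r\le1/2$.

Table \ref{tab:compare} shows what replaces each part of the original proof. The two arguments also differ in how they treat the randomness of $\hat S_r$. The theorem of \citet{ghosal2000} is stated for priors that do not depend on the data. Condition (A1) permits thresholds so small that $\hat S_r$ remains random in the limit, so applying that theorem to $\pi_r$ calls for a further argument. In \eqref{uniform} the maximum is inside the expectation, which settles this point.

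\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.48\textwidth}p{0.44\textwidth}}
\toprule
\citet{lee2022} & This paper\\
\midrule
Hypergeometric density of $\hat\rho_{jk}$ & A $2\times2$ determinant\\[2pt]
General contraction theorem, packing numbers, and conversion from the Hellinger metric & One event, $\{\|W-\sg_0\|_{\max}\le t\}$\\[2pt]
Binomial tail bound for the sieve & One exponential moment\\[2pt]
Kullback--Leibler divergence and variation & The midpoint inequality (Lemma \ref{lem:mid}), which also handles the random support\\[2pt]
Gershgorin bound for the normalizing constant & Not needed, since the constant cancels\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

We have derived the convergence rate of the SBM posterior by comparing it with two priors that involve no data. The screening rule enters only through the event $S_0\subseteq\hat S_r$. By \eqref{uniform}, the same rate therefore holds for any data-driven support that contains $S_0$ with probability tending to one, however many false positives it has. Examples are the unscreened prior, and screening at an estimated threshold $\hat r$ with $\PP_0(\hat r\le r)\to1$ for some $r$ satisfying (A1). Like the original theorem, our result keeps $\epsilon>0$ fixed and does not cover the choice $\epsilon=0$ used in computation.

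\appendix
\section*{Appendix A. Proof of main results}

Besides textbook inequalities, we use only identity \eqref{mgf} and Lemmas \ref{lem:tail}--\ref{lem:hs}, which are proved in Appendices B and C.

\medskip\noindent
{\bf Proof of Theorem \ref{thm:screen}}.
Keep only coordinates $j$ and $k$. After rescaling them and changing a sign if necessary, we may assume that they have unit variances and correlation $\rho>r$. Put $g=\rho-r\in(0,1)$ and
\[
\sg=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\quad
H=g\begin{pmatrix}r&-1\\-1&r\end{pmatrix},\quad\text{so that}\quad
I-H\sg=\begin{pmatrix}1+g^2&g(1-r\rho)\\ g(1-r\rho)&1+g^2\end{pmatrix}.
\]
The last matrix is positive definite, with determinant at least $1+g^2+g^4\ge e^{g^2}$. If $|\hat\rho_{jk}|\le r$, then $2w_{jk}\le2r\sqrt{w_{jj}w_{kk}}\le r(w_{jj}+w_{kk})$, that is, $\tr(HW)\ge0$. Markov's inequality and \eqref{mgf} give
\[
\PP_0(|\hat\rho_{jk}|\le r)\le\det(I-H\sg)^{-n/2}\le e^{-ng^2/2}.
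\]
Under (A1), this is at most $(n\vee p)^{-2-2\delta}$. Summing over the at most $p^2$ pairs in $S_0$ proves the second claim. \hfill$\blacksquare$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:rate}}.
Inequality \eqref{main} follows from \eqref{uniform} and Theorem \ref{thm:screen}. We prove \eqref{uniform} with $M=9K^2$, where the constant $K\ge1$ is chosen at the end. Throughout, $n$ is large, and $C$ is a positive constant that may change between occurrences but does not depend on $n$, $K$, the support or the data. Put
\[
m=p+s_0,\qquad N=m\log p=n\epsilon_n^2,\qquad \kappa=2/\epsilon,\qquad t=5\kappa\sqrt{\log p/n},\qquad \eta=3p^{3/2}\tau_1.
\]
Conditions (A3) and (A4) give
\begin{equation}\label{scales}
p^{-C}\le\tau_1\le C\epsilon_n/p^2,\qquad t\to0,\qquad \eta=o(\epsilon_n),\qquad np\eta^2\le CN.
\end{equation}

Let $\calE=\{\|W-\sg_0\|_{\max}\le t\}$. Applying Lemma \ref{lem:tail} to each entry, with $H=(e_je_k^T+e_ke_j^T)/2$, gives $\PP_0(\calE^c)\le2p^{2-25/8}\le2/p$. Let $L(\sg)=(d\PP_\sg/d\PP_0)(\bfX_n)$ be the likelihood ratio. On $\calE$ we have $\tr W\le\kappa p$, so Lemma \ref{lem:mid} yields
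\begin{equation}\label{mid}
L(\sg+D)L(\sg-D)\ge e^{-Cnp\|D\|^2}L(\sg)^2
\end{equation}
for all $\sg\in\U(\epsilon)$ and all symmetric $D$ with $\|D\|\le\epsilon/2$.

Let $\mu_G$ be the law of a symmetric matrix with independent entries that have density $h$ on $G$, vanish on $\bar S\setminus G$, and are uniform on $(0,1/\epsilon)$ on the diagonal. The density of $\pi_G$ with respect to $\mu_G$ is proportional to $e^{-\lambda\tr(\sg)/2}\,1_{\U(\epsilon)}(\sg)$, and $0<\tr\sg<p/\epsilon$ on $\U(\epsilon)$. Hence, with $u=K\epsilon_n$ and $A=\{\sg\in\U(\epsilon):\|\sg-\sg_0\|_F\ge3u\}$,
\begin{equation}\label{bayes}
\pi_G(A\mid\bfX_n)\le e^{Cp}\,\frac{\int_AL\,d\mu_G}{\int_{\U(\epsilon)}L\,d\mu_G}.
\end{equation}

\medskip\noindent
{\it Step 1: enlarging the support.}
For a Borel set $V\subseteq\U(\epsilon)$, let $V^\eta$ be the set of symmetric matrices at Frobenius distance at most $\eta$ from $V$. These matrices have eigenvalues in $[\epsilon/2,\kappa]$. We claim that, on $\calE$,
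\begin{equation}\label{compare}
\int_VL\,d\mu_G\le e^{CN}\int_{V^\eta}L\,d\mu_{G'}\qquad\text{whenever }G\subseteq G'\subseteq\bar S.
\end{equation}
Fix the data. Draw $\sg\sim\mu_G$ and, independently, a symmetric matrix $D$ whose upper triangle has independent entries with density $h$ on $G'\setminus G$ and zeros elsewhere. Since $h$ is even, both $\sg+D$ and $\sg-D$ have law $\mu_{G'}$. Taking expectations over $(\sg,D)$, we get
\[
\int_{V^\eta}L\,d\mu_{G'}
\ge\E\Big[\frac{L(\sg+D)+L(\sg-D)}2\,;\ \sg\in V,\ \|D\|_F\le\eta\Big]
\ge e^{-Cnp\eta^2}\,\frac{e^{-2p}}2\int_VL\,d\mu_G.
\]
The second inequality uses the arithmetic--geometric mean inequality, \eqref{mid} and Lemma \ref{lem:hs}(iii). The claim now follows from \eqref{scales}.

\medskip\noindent
{\it Step 2: the numerator.}
By \eqref{compare}, on $\calE$ every numerator in \eqref{bayes} is at most $e^{CN}Y$, where $Y=\int_{A^\eta}L\,d\mu_{\bar S}$. Fubini's theorem gives
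\[
\E_0(Y1_\calE)=\int_{A^\eta}\PP_\sg(\calE)\,d\mu_{\bar S}(\sg).
\]
For a symmetric matrix $\sg$, put $\Delta=\sg-\sg_0$ and
\[
H_{jk}={\rm sign}(\Delta_{jk})(|\Delta_{jk}|-t)_+,\qquad
Q=\|\Delta-H\|_F^2=\sum_{j,k}(\Delta_{jk}^2\wedge t^2).
\]
Suppose that $\sg\in A^\eta$ and $Q\le u^2$. Then $\|H\|_F\ge3u-\eta-u\ge u$, and on $\calE$,
\[
\tr\{H(\sg-W)\}\ge\sum_{j,k}|H_{jk}|(|\Delta_{jk}|-t)=\|H\|_F^2\ge u\|H\|_F.
\]
Lemma \ref{lem:tail}, applied to $H/\|H\|_F$, gives $\PP_\sg(\calE)\le2e^{-K^2N/(8\kappa^2)}$ for such $\sg$.

It remains to bound $\mu_{\bar S}(Q>u^2)$. At most $2m$ entries of $\sg_0$ are nonzero, so $Q/t^2\le2m+2\sum_{j<k}\{(\sigma_{jk}/t)^2\wedge1\}$. By convexity, $p^{y/2}\le1+\sqrt p\,y$ for $0\le y\le1$. Independence and Lemma \ref{lem:hs}(ii) then give
\[
\int p^{Q/(4t^2)}\,d\mu_{\bar S}\le p^{m/2}\big(1+2\sqrt p\,\tau_1/t\big)^{p^2/2}\le p^{m/2}e^{C\sqrt{pm}}\le e^{CN},
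\]
because $\tau_1/t\le C\sqrt m/p^2$. Since $p^{u^2/(4t^2)}=e^{K^2N/(100\kappa^2)}$, Markov's inequality bounds $\mu_{\bar S}(Q>u^2)$ by $e^{CN-K^2N/(100\kappa^2)}$. Adding the two contributions, we obtain
\begin{equation}\label{num}
\E_0(Y1_\calE)\le\exp\{CN-K^2N/(100\kappa^2)\}.
\end{equation}

\medskip\noindent
{\it Step 3: the denominator.}
As $\sg_0$ may be close to the boundary of $\U(\epsilon)$, we first move it inward. Let
\[
\theta=\frac{2\eta}{1-\epsilon},\qquad \sg_1=(1-\theta)\sg_0+\theta I,\qquad B=\{\sg=\sg^T:\|\sg-\sg_1\|_{\max}\le\tau_1\}.
\]
The eigenvalues of $\sg_1$ lie in $(\epsilon+2\eta,\epsilon^{-1}-2\eta)$, and $\|\sg-\sg_1\|_F\le p\tau_1\le\eta$ on $B$. Thus $B^\eta\subseteq\U(\epsilon)$. By \eqref{compare}, on $\calE$ every denominator in \eqref{bayes} with $G\supseteq S_0$ is at least $e^{-CN}Z$, where $Z=\int_BL\,d\mu_{S_0}$.

The matrix $\sg_1$ vanishes on $\bar S\setminus S_0$. Under $\mu_{S_0}$, membership of $B$ therefore confines at most $m$ independent entries to intervals of length $2\tau_1$. On these intervals the diagonal densities equal $\epsilon$, and the others are at least $\tau_1/C$ by Lemma \ref{lem:hs}(i). Hence $\mu_{S_0}(B)\ge(\tau_1^2/C)^m\ge e^{-CN}$ by \eqref{scales}.

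For $\sg\in B$, we have $\|\sg-\sg_0\|\le\eta+\theta/\epsilon\le C\eta$. Apply \eqref{mid} with midpoint $\sg_0$. Since $L(\sg_0)=1$ and likelihood ratios have mean one,
\[
\E_0\{L(\sg)^{-1}1_\calE\}\le e^{CN}\,\E_0L(2\sg_0-\sg)=e^{CN}.
\]
The Cauchy--Schwarz inequality gives $Z^{-1}\le\mu_{S_0}(B)^{-2}\int_BL^{-1}d\mu_{S_0}$, and so
\begin{equation}\label{den}
\E_0(Z^{-1}1_\calE)\le e^{CN}.
\end{equation}

\medskip\noindent
{\it Step 4: conclusion.}
Let $\Pi$ be the maximum in \eqref{uniform}. We have $\Pi\le1$ always, and $\Pi\le e^{CN}Y/Z$ on $\calE$. By the Cauchy--Schwarz inequality, \eqref{num} and \eqref{den},
\[
\E_0(\Pi1_\calE)\le\E_0(\Pi^{1/2}1_\calE)\le e^{CN}\big\{\E_0(Y1_\calE)\,\E_0(Z^{-1}1_\calE)\big\}^{1/2}\le e^{CN-K^2N/(200\kappa^2)}.
\]
For a large enough constant $K$, this is at most $e^{-N}\le1/p$. Adding $\PP_0(\calE^c)\le2/p$ proves \eqref{uniform}. \hfill$\blacksquare$

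\section*{Appendix B. Concentration inequality for the sample covariance}

Let $H$ be symmetric, and let $y_1,\ldots,y_p$ be the eigenvalues of $\sg^{1/2}H\sg^{1/2}$, which are also those of $H\sg$. Under $\PP_\sg$, diagonalization shows that $n\tr(HW)$ is a combination of independent $\chi_n^2$ variables with weights $y_j$. Thus, if all $y_j<1$,
\begin{equation}\label{mgf}
\E_\sg\exp\Big\{\frac n2\tr(HW)\Big\}=\prod_j(1-y_j)^{-n/2}=\det(I-H\sg)^{-n/2}.
\end{equation}
The following Chernoff bound is standard; see \citet{laurent2000} for closely related inequalities.

\begin{lemma}\label{lem:tail}
Let $\sg$ be positive definite with $\|\sg\|\le\kappa$, and let $H$ be symmetric with $\|H\|_F\le1$. For $0<u\le\kappa$,
\[
\PP_\sg\big[\,|\tr\{H(W-\sg)\}|\ge u\,\big]\le2e^{-nu^2/(8\kappa^2)}.
\]
\end{lemma}

\noindent{\bf Proof}.
Put $\alpha=u/(2\kappa^2)$. The eigenvalues $y_j$ of $\alpha\sg^{1/2}H\sg^{1/2}$ satisfy $\sum_jy_j^2\le\alpha^2\kappa^2\le1/4$. Also, $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. Markov's inequality and \eqref{mgf}, applied to $\alpha H$, bound the upper tail by $\exp\{n(\alpha^2\kappa^2-\alpha u)/2\}=e^{-nu^2/(8\kappa^2)}$. For the lower tail, replace $H$ by $-H$. \hfill$\blacksquare$

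\section*{Appendix C. Auxiliary results}

\begin{lemma}[Midpoint inequality]\label{lem:mid}
If $\sg\in\U(\epsilon)$ and $D$ is symmetric with $\|D\|\le\epsilon/2$, then
\[
L(\sg+D)L(\sg-D)\ge L(\sg)^2\exp\big(-2\epsilon^{-3}n\|D\|^2\tr W\big).
\]
\end{lemma}

\noindent{\bf Proof}.
Let $T=\sg^{-1/2}D\sg^{-1/2}$, so that $\|T\|\le\|D\|/\epsilon\le1/2$. Then
\begin{align*}
\det(\sg+D)\det(\sg-D)&=(\det\sg)^2\det(I-T^2)\le(\det\sg)^2,\\
(\sg+D)^{-1}+(\sg-D)^{-1}-2\sg^{-1}&=2\sg^{-1/2}T^2(I-T^2)^{-1}\sg^{-1/2}.
\end{align*}
The last matrix has spectral norm at most $4\epsilon^{-3}\|D\|^2$. The result follows because $W$ is positive semidefinite and $L(\sg)\propto(\det\sg)^{-n/2}\exp\{-n\tr(W\sg^{-1})/2\}$. \hfill$\blacksquare$

\begin{lemma}\label{lem:hs}
Let $\tau_1\le1$ and $p\ge4$, and let $\xi$ have density $h$.
\begin{enumerate}
\item[(i)] For $|x|\le1/\epsilon$, we have $h(x)\ge\tau_1/C$, where $C$ depends only on $\epsilon$.
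\item[(ii)] For $v>0$, we have $\E\{(\xi/v)^2\wedge1\}\le2\tau_1/v$.
\item[(iii)] Let $D$ be symmetric with zero diagonal. Suppose that its entries above the diagonal are independent, each being zero or a copy of $\xi$. Then $\PP(\|D\|_F\le3p^{3/2}\tau_1)\ge e^{-2p}/2$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}.
In \eqref{horseshoe}, $\sqrt{\psi/(1-\psi)}$ is standard half-Cauchy. So $\xi$ has the law of $\tau_1\zeta$ times an independent standard Cauchy variable, where $\zeta\sim N(0,1)$. Conditioning on $\zeta$ gives
\[
h(x)=\E\,\frac{\tau_1|\zeta|}{\pi(x^2+\tau_1^2\zeta^2)}.
\]
Bounding the denominator by $\pi(\epsilon^{-2}+\zeta^2)$ proves (i). The same formula gives $h(x)\le\tau_1/(2x^2)$, and integrating this bound against $(x/v)^2\wedge1$ proves (ii).

For (iii), take $v=p\tau_1$ in (ii). This gives $\PP(|\xi|\le v)\ge1-2/p\ge1/2$ and $\E(\xi^2\mid|\xi|\le v)\le4p\tau_1^2$. The event $\{\|D\|_{\max}\le v\}$ thus has probability at least $(1-2/p)^{p^2/2}\ge e^{-2p}$. Conditionally on this event, $\|D\|_F^2$ has mean at most $4p^3\tau_1^2$, so it exceeds $9p^3\tau_1^2$ with probability less than $1/2$. \hfill$\blacksquare$

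\end{document}
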